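# A Short Proof of Linear Convergence for Incrementally Updated Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Tseng and Yun proved that their incrementally updated gradient method, applied to a sum of smooth, possibly nonconvex functions plus a convex function, converges linearly under a local error bound. We give a short, self-contained proof of this theorem. One inequality for the search direction and one descent estimate show that each sufficiently late tail of a certain series is at most a constant times its first term, so the tails decay geometrically. The proof covers every stepsize allowed by their global convergence theorem, which is obtained along the way.

**Keywords** Incrementally updated gradient method · Linear convergence · Error bound · Delayed gradients · Nonconvex optimization

## 1 Introduction

When an objective function has many smooth components, it is economical to refresh only a few component gradients per iteration and to reuse stored values for the others. Blatt, Hero, and Gauchman [1] analyzed such a method for smooth problems. Tseng and Yun [2] extended it to the *incrementally updated gradient* (IUG) method, which allows a nonsmooth convex term, a variable metric, and arbitrary delays of at most $K$ iterations. Their main result [2, Theorem 6.1] is linear convergence for small constant stepsizes under the error bound assumption of Luo and Tseng [3]. It requires neither convex components nor bounded iterates.

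The proof in [2] compares three search directions: the one actually used, the one given by the exact gradient, and the one given by the exact gradient and the Euclidean metric. The change of metric relies on a lemma from [4]. The proof then derives coupled $K$-step recursions for the objective gap and the recent progress, and refers to [5, pp. 614–616] for their solution.

The closest later work known to us is that of Peng, Zhang, and Zhang [6], who treat nonconvex components under the same type of error bound, for a fixed scalar metric and a full proximal step. Their analysis has eight lemmas, including a lemma on delayed recursions from [7] and a second one proved through a characteristic polynomial. As in [2], the stepsize threshold depends on the error bound constant. Analyses by Lyapunov functions or sequence lemmas avoid such a dependence for convex problems with quadratic growth [8, 9] and under a global proximal Polyak–Łojasiewicz inequality [10]. Zhu, Heath, and Mitra [11] recently gave a short Lyapunov proof for smooth, strongly convex problems. The linear rates in [8–11] concern scalar metrics, and their hypotheses make every stationary point a global minimizer, so they do not cover the theorem of [2].

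In this paper, we prove that theorem in full from two elementary lemmas; see Theorem 5.1. There are two simplifications. First, a single inequality at the current iterate bounds both the residual and the objective gap, so no comparison of search directions is needed; see Lemma 3.1. Second, the quantity shown to contract is the tail of a nonnegative series. This removes the delayed recursions, together with the extra stepsize restriction needed to solve them.

Several ingredients are borrowed, although we prove them here. The one-step descent estimate and the optimality inequality behind Lemma 3.1 are those of [2], and the identification of the limiting objective value follows [2, 3]. Moving a subgradient from a trial point to the current iterate is standard in bundle methods, and is combined with error bounds in [12]. The quantity controlled by Lemma 3.1 is essentially the one in the proximal Polyak–Łojasiewicz inequality of [13]. Bounding a tail by its leading terms is a classical device, used for the proximal point method in [14].

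## 2 Problem Setting and the IUG Method

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb{R}^n$, $I$ is the identity matrix, and $\preceq$ is the semidefinite order on symmetric matrices. Empty sums are zero.

The problem is
$$
\min_{x\in\mathbb{R}^n}\ F(x):=f(x)+cP(x),\qquad f:=\sum_{i=1}^m f_i. \tag{1}
$$
Here $c>0$, the function $P:\mathbb{R}^n\to\,]-\infty,\infty]$ is proper, convex, and lower semicontinuous, and each $f_i$ is continuously differentiable on an open set containing $\operatorname{dom}P$.

**Algorithm 1** Fix $x^0\in\operatorname{dom}P$ and $\alpha\in\,]0,1]$. For $k=0,1,\dots$, select indices $0\le\tau_i^k\le k$ and a symmetric positive definite matrix $H^k$, and set
$$
g^k=\sum_{i=1}^m\nabla f_i\big(x^{\tau_i^k}\big), \tag{2}
$$
$$
d^k=\arg\min_d\Big\{\langle g^k,d\rangle+\tfrac12\langle d,H^kd\rangle+cP(x^k+d)\Big\},\qquad x^{k+1}=x^k+\alpha d^k. \tag{3}
$$

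All iterates lie in the convex set $\operatorname{dom}P$. The following hypotheses are those of [2, Assumptions 4.1 and 4.2].

**Assumption 2.1**

(a) *There is an integer $K\ge0$ with $\tau_i^k\ge k-K$ for all $i,k$.*

(b) *There are scalars $0<\underline\lambda\le\bar\lambda$ with $\underline\lambda I\preceq H^k\preceq\bar\lambda I$ for all $k$.*

(c) *Each $\nabla f_i$ is Lipschitz continuous on $\operatorname{dom}P$ with constant $L_i$.*

We put $L=\sum_iL_i$ and, enlarging some $L_i$ if necessary, take $L>0$.

For $x\in\operatorname{dom}P$, let
$$
D(x,z):=\langle\nabla f(x),x-z\rangle+cP(x)-cP(z). \tag{4}
$$
This is the decrease of $F$ from $x$ to $z$ predicted by linearizing $f$ at $x$. Since $D(x,\cdot)$ is concave and vanishes at $x$,
$$
D(x,x+td)\ge t\,D(x,x+d)\qquad\forall d\in\mathbb{R}^n,\ t\in\,]0,1]. \tag{5}
$$
Integrating $\nabla f$ along the segment from $x$ to $z$ gives the usual bound
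$$
\big|F(x)-F(z)-D(x,z)\big|\le\frac L2\|z-x\|^2\qquad\forall x,z\in\operatorname{dom}P. \tag{6}
$$

A point $x\in\operatorname{dom}P$ is *stationary* if $F'(x;d)\ge0$ for every $d$. We have $F'(x;d)=-\lim_{t\downarrow0}D(x,x+td)/t$. By (5), therefore, $x$ is stationary if and only if $D(x,z)\le0$ for all $z$.

## 3 An Inequality for the Search Directions

From now on, the sequences are generated by Algorithm 1 under Assumption 2.1, and the stepsize satisfies
$$
\alpha<\frac{2\underline\lambda}{L(2K+1)},\qquad\text{that is,}\qquad \gamma:=1-\frac{\alpha L(2K+1)}{2\underline\lambda}>0. \tag{7}
$$
In particular, $\alpha LK\le\underline\lambda$. With $d^j:=0$ for $j<0$, define
$$
\delta_k:=cP(x^k)-cP(x^k+d^k)-\langle g^k,d^k\rangle,\qquad
s_k:=\alpha L\sum_{j=k-K}^{k-1}\|d^j\|^2,\qquad
r_k:=\delta_k+s_k .
$$
Thus $\delta_k$ is the decrease predicted from $g^k$, and $s_k$ accounts for the delays. The gradient error $e^k:=g^k-\nabla f(x^k)$ satisfies
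$$
\|e^k\|\le\sum_{i=1}^mL_i\big\|x^k-x^{\tau_i^k}\big\|\le\alpha L\sum_{j=k-K}^{k-1}\|d^j\|. \tag{8}
$$

The next lemma says that $x^k$ is stationary up to an error measured by $r_k$.

**Lemma 3.1** *Let $A:=1+2\bar\lambda$. For every $k\ge0$,*
$$
\underline\lambda\|d^k\|^2\le\langle d^k,H^kd^k\rangle\le\delta_k, \tag{9}
$$
$$
D(x^k,z)\le Ar_k+\tfrac14\|z-x^k\|^2\qquad\forall z\in\operatorname{dom}P. \tag{10}
$$

*Proof* We omit the superscript $k$. The optimality condition for the convex problem in (3) states that $-(g+Hd)$ is a subgradient of $cP$ at $x+d$. Hence
$$
cP(x+d)-cP(z)\le\langle g+Hd,\,z-x-d\rangle .
$$
Substituting $cP(x+d)=cP(x)-\langle g,d\rangle-\delta_k$ and adding $\langle\nabla f(x),x-z\rangle$ to both sides, we get
$$
D(x,z)\le\delta_k-\langle d,Hd\rangle+\langle e+Hd,\,z-x\rangle . \tag{11}
$$
Taking $z=x$ proves (9). It follows that $\|Hd\|^2\le\bar\lambda\langle d,Hd\rangle\le\bar\lambda\delta_k$. By (8) and the Cauchy–Schwarz inequality, $\|e\|^2\le\alpha LKs_k\le\bar\lambda s_k$. Therefore
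$$
\langle e+Hd,\,z-x\rangle\le\|e+Hd\|^2+\tfrac14\|z-x\|^2\le2\bar\lambda r_k+\tfrac14\|z-x\|^2 .
$$
Since $\delta_k-\langle d,Hd\rangle\le r_k$, (11) yields (10). □

## 4 Global Convergence with Constant Stepsize

In this section, we sum the descent estimate starting from an arbitrary iteration $k$. The case $k=0$ gives global convergence, and the general case will give the rate.

**Lemma 4.1** *For all $0\le k\le N$,*
$$
\frac{\alpha\gamma}{2}\sum_{j=k}^Nr_j\le F(x^k)-F(x^{N+1})+\alpha Ks_k. \tag{12}
$$

*Proof* By (5), $D(x^j,x^{j+1})\ge\alpha D(x^j,x^j+d^j)=\alpha(\delta_j+\langle e^j,d^j\rangle)$. By (8) and $2ab\le a^2+b^2$, we have $2|\langle e^j,d^j\rangle|\le s_j+\alpha LK\|d^j\|^2$. Thus (6) gives
$$
\frac{F(x^j)-F(x^{j+1})}{\alpha}\ge\delta_j-\frac{s_j}{2}-\frac{\alpha L(K+1)}{2}\|d^j\|^2. \tag{13}
$$
A term $\|d^l\|^2$ occurs in at most $K$ of the sums $s_k,\dots,s_N$, and only if $k-K\le l\le N$. Hence
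$$
\sum_{j=k}^Ns_j\le Ks_k+\alpha LK\sum_{j=k}^N\|d^j\|^2. \tag{14}
$$
Summing (13) and using (14), (9), and the definition of $\gamma$, we obtain
$$
\gamma\sum_{j=k}^N\delta_j\le\frac{F(x^k)-F(x^{N+1})}{\alpha}+\frac K2s_k .
$$
Since $\alpha LK\le\underline\lambda$, (14) and (9) also give $\sum_{j=k}^Nr_j\le2\sum_{j=k}^N\delta_j+Ks_k$. These two inequalities and $\gamma\le1$ prove (12). □

We now recover [2, Theorem 4.1].

**Theorem 4.1** *Suppose that Assumption 2.1 and (7) hold and that $\{F(x^k)\}$ is bounded below. Then $F(x^k)\le F(x^0)$ for all $k$, $\sum_kr_k<\infty$, $d^k\to0$, and all cluster points of $\{x^k\}$ are stationary.*

*Proof* Since $s_0=0$ and $r_j\ge\underline\lambda\|d^j\|^2$, the first three claims follow from (12) with $k=0$.

Let a subsequence of $\{x^k\}$ converge to $x^*$. Along it, $\nabla f(x^k)$ is bounded by Lipschitz continuity, so (10) with $z=x^0$ bounds $P(x^k)$ from above. By lower semicontinuity, $x^*\in\operatorname{dom}P$, and (10) gives in the limit $D(x^*,z)\le\frac14\|z-x^*\|^2$ for all $z$. By (5), $D(x^*,x^*+d)\le\frac t4\|d\|^2$ for all $d$ and all $t\in\,]0,1]$. Letting $t\downarrow0$ shows that $x^*$ is stationary. □

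## 5 Linear Convergence Analysis

Let $\bar{\mathcal X}$ be the set of stationary points. It is closed, because stationary points satisfy (10) with $0$ in place of $r_k$, so the limit argument just given applies to them. The *residual* at $x\in\operatorname{dom}P$ is
$$
d_I(x):=\arg\min_d\Big\{\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2+cP(x+d)\Big\}. \tag{15}
$$
The remaining hypothesis is [2, Assumption 6.1].

**Assumption 5.1**

(a) *The set $\bar{\mathcal X}$ is nonempty. For each real $\zeta\ge\inf F$, there are $\tau,\epsilon>0$ such that $F(x)\le\zeta$ and $\|d_I(x)\|\le\epsilon$ imply $\operatorname{dist}(x,\bar{\mathcal X})\le\tau\|d_I(x)\|$.*

(b) *There is $\eta>0$ such that $x,y\in\bar{\mathcal X}$ and $\|x-y\|<\eta$ imply $F(x)=F(y)$.*

**Theorem 5.1** *Suppose that Assumptions 2.1 and 5.1 and (7) hold and that $\{F(x^k)\}$ is bounded below. Let $\tau$ correspond to $\zeta=F(x^0)$, and set*
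$$
B:=(1+2\bar\lambda)\big(1+(1+2L)\tau^2\big),\qquad C:=\frac{\gamma}{2(B+\alpha K)}\in\,]0,\tfrac12[\,.
$$
*Then there are $x^*\in\bar{\mathcal X}$ and $M>0$ such that*
$$
\|x^k-x^*\|\le M(1-C\alpha)^{k/2}\qquad\forall k\ge0. \tag{16}
$$

*Proof* Let $p^k=d_I(x^k)$. Comparing $p^k$ with $d=0$ in (15), and then applying (10) with $z=x^k+p^k$, we find
$$
\tfrac12\|p^k\|^2\le D(x^k,x^k+p^k)\le Ar_k+\tfrac14\|p^k\|^2 .
$$
Thus $\|p^k\|^2\le4Ar_k$. Let $\bar x^k$ be a point of $\bar{\mathcal X}$ nearest to $x^k$. By Theorem 4.1, $r_k\to0$ and $F(x^k)\le F(x^0)$, so Assumption 5.1(a) gives
$$
\|x^k-\bar x^k\|^2\le4A\tau^2r_k\qquad\text{for all large }k. \tag{17}
$$
Since also $x^{k+1}-x^k\to0$, we have $\bar x^{k+1}-\bar x^k\to0$. By Assumption 5.1(b), $F(\bar x^k)$ is eventually equal to a constant $\bar\upsilon$. Hence, for all large $k$,
$$
-\frac L2\|x^k-\bar x^k\|^2\ \le\ F(x^k)-\bar\upsilon\ \le\ Ar_k+\frac{1+2L}{4}\|x^k-\bar x^k\|^2\ \le\ Br_k. \tag{18}
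$$
Here the first inequality follows from (6) and $D(\bar x^k,x^k)\le0$, the second from (6) and (10) with $z=\bar x^k$, and the third from (17). In particular, $F(x^k)\to\bar\upsilon$.

Now put $R_k:=\sum_{j\ge k}r_j$ and let $N\to\infty$ in (12). By (18) and $s_k\le r_k$, for all large $k$,
$$
\frac{\alpha\gamma}{2}R_k\le F(x^k)-\bar\upsilon+\alpha Ks_k\le(B+\alpha K)\,r_k .
$$
This says that $r_k\ge C\alpha R_k$, and therefore
$$
R_{k+1}=R_k-r_k\le(1-C\alpha)R_k. \tag{19}
$$

By (9) and (19), $\|x^{k+1}-x^k\|\le\alpha\sqrt{R_k/\underline\lambda}=O\big((1-C\alpha)^{k/2}\big)$. Summing this geometric bound shows that $\{x^k\}$ converges to a point $x^*$ satisfying (16). By Theorem 4.1, $x^*$ is stationary. □

Theorem 5.1 contains [2, Theorem 6.1]. That result assumes Assumptions 2.1 and 5.1 and $\lim_kF(x^k)>-\infty$. It asserts that, for $\alpha$ below a threshold depending only on $K,\underline\lambda,\bar\lambda,L,\tau$, the iterates converge R-linearly to a stationary point, with a ratio of the form $\sqrt{1-C\alpha}$ per $K$ iterations. The bound (16) gives such a ratio per single iteration, hence also per $K\ge1$ iterations, and it includes $K=0$. The threshold (7) involves neither $\tau$ nor $\bar\lambda$.

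The constant can also be made independent of $\alpha$ and $K$. If $\alpha\le\underline\lambda/(L(2K+1))$, then $\gamma\ge\frac12$ and $\alpha K\le\underline\lambda/(2L)$, so (16) holds with $C$ replaced by $1/(4B+2\underline\lambda/L)$.

## 6 Conclusions

We have derived both the global and the linear convergence of the constant stepsize IUG method from inequalities (10) and (12). The proofs in [2, 6] run a recursion on the gap $F(x^k)-\bar\upsilon$, which need not be monotone or nonnegative, and they shrink the stepsize to absorb the delayed terms. The tail $R_k$ is monotone and nonnegative by construction, and its decrement $r_k$ already contains the delayed terms. Any finite constant in (18) therefore gives the contraction (19), with no further condition on the stepsize.
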